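# A Minimax Sample-Size Law Relating FDR and High-Probability Screening under General Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for selecting low-risk patients can be calibrated to meet a target event rate with high probability (HP), or in expectation, which controls the false discovery rate (FDR). We determine how much yield each guarantee must sacrifice relative to an oracle threshold. The outcomes may be censored by any mechanism, provided that their laws given the risk score range over a convex, dominated class. Validity is required in finite samples for every risk curve, while yield is assessed at Lipschitz risk curves that cross a target of at most 20% transversally. The minimax HP loss, counting yield only up to that of the oracle, is a Hellinger modulus of continuity. The minimax FDR loss in expected yield is the concave conjugate of the same modulus. Both statements hold up to constants that do not depend on the censoring mechanism. Consequently, up to such constants in accuracy and sample size, FDR screening comes within $\varepsilon$ of the oracle with $\varepsilon/\log(1/\delta)$ times as many calibration patients as HP screening at significance level $\delta$. An HP loss of $n^{-a}$ thus corresponds to an FDR loss of $n^{-a/(1-a)}$. The upper bounds use randomized rules that never look at the cohort. We also bound the variability that accompanies the FDR saving, and compute both rates under weak positivity, at the end of follow-up, and for current status data.

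## 1 Introduction

### 1.1 Background and Motivation

Suppose a survival model ranks patients by their chance of remaining event-free until a horizon $t_0$. We wish to enroll as many of the top-ranked patients as possible while keeping their event rate below a level $\alpha$. The threshold must be chosen from $n$ calibration patients whose outcomes are censored.

Sesia and Svetnik (2025) compare two ways of doing this. HP calibration, implemented with confidence bands or Learn-Then-Test, makes it unlikely that the event rate exceeds $\alpha$. FDR calibration, implemented with conformal p-values, bounds the event rate on average. They show that the two approaches concern essentially the same quantity when selections are not rare. In their experiments, FDR calibration typically selects more patients.

This leaves the central question of the comparison open. Is the gap a property of the methods or of the guarantees? If it is the latter, how large is it, and how does it change as censoring becomes more severe? Their theory assumes that everyone has a fixed positive chance of being followed until $t_0$. That assumption is doubtful at long horizons, and inverse probability weighting does not apply when events are detected only at visits.

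We show that the gap is intrinsic. Censoring changes the cost of each guarantee, but it does not change the order of the ratio between the two required sample sizes.

### 1.2 Contributions

All results are subject to the assumptions and loss criteria of Section 2.

First, we characterize both minimax losses. Let $\omega(x)$ be the largest increase in risk that changes the law of a patient's record by at most $x$ in squared Hellinger distance. Up to constants in the loss and in the sample size,

$$
\text{HP loss}\approx\omega\!\left(\frac{\log(1/\delta)}{n}\right),\qquad
\text{FDR loss}\approx\sup_{x\ge0}\{\omega(x)-nx\}.
$$

Eliminating $\omega$ gives the sample-size law of Theorem 4. The FDR lower bound also covers rules that adapt to the scores of a cohort of size $m$, apart from a term of order $1/m$.

Second, we construct a rule with exact FDR control from any pseudo-outcome that is conservative in mean and bounded by a small multiple of $n$. At regular populations, it loses yield of order *bias plus variance divided by $n$*. The range of the pseudo-outcome does not enter the loss. This is essential, because the optimal pseudo-outcome can have range of order $n$.

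Third, we evaluate the losses in the settings of Table 1. We also show that the FDR saving is paid for in variability between calibration samples.

**Table 1.** Orders of the minimax yield loss for fixed $\delta$. The models are specified in Section 5.

| Setting | HP | FDR |
|---|---|---|
| Bounded unbiased pseudo-outcome, as under positivity | $n^{-1/2}$ | $n^{-1}$ |
| Weak positivity with exponent $\rho<1$ | $n^{-\rho/(1+\rho)}$ | $n^{-\rho}$ |
| Horizon at the end of follow-up, uniform accrual | $(\log n/n)^{1/2}$ | $\log n/n$ |
| Horizon at the end of follow-up, exponent $\rho>1$ | $n^{-1/(1+\rho)}$ | $n^{-1/\rho}$ |
| Current status data | $n^{-1/3}$ | $n^{-1/2}$ |

### 1.3 Related Works

Jin and Candès (2023) obtain finite-sample FDR control with fully observed outcomes, and Bai and Jin (2026) extend it to bounded nonnegative losses. Under right-censoring with positivity, the FDR bound of Sesia and Svetnik (2025) has a slack of order at least $n^{-1/2}$. Yu et al. (2026) give asymptotic FDR control with noisy responses, and Paul et al. (2025) study conformal risk control with coarsened data. Angelopoulos (2026) bounds non-monotone risks, including selective ones, through algorithmic stability. Learn-Then-Test is due to Angelopoulos et al. (2025). To our knowledge, no earlier result characterizes the optimal FDR yield for a general observation mechanism or relates it to the optimal HP yield.

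Our tools come from functional estimation. The Hellinger modulus is due to Donoho and Liu (1991), and ordered moduli between two classes appear in Cai and Low (2004). Proposition 1 adapts the duality arguments of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Given these works, the HP rate is the expected one. Slow estimation rates under weak overlap and current status censoring are also well known (Khan and Tamer, 2010; Groeneboom and Wellner, 1992). What is new is the FDR side and its relation to the HP side.

The FDR lower bound belongs to the family of bias–variance inequalities (Low, 1995; Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023). The upper bound uses product martingales as in Waudby-Smith and Ramdas (2024), and averages an overshoot over the crossing level as in Lorden (1970).

## 2 Preliminaries

### 2.1 Notation, Data, and Main Assumptions

Each patient has a score $Z$, an event time $T$, and an observed record $O$. Under right-censoring at time $C$, the record contains $T\wedge C$, $\mathbb I[T<C]$, and possibly covariates. For a law $Q$ of $(T,O)$, write $p(Q)=Q(T\le t_0)$ and $Qf=\mathbb E_Q f(O)$. Divergences always refer to the laws of $O$. In particular,

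$$
h^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2,
$$

where $q,q'$ are the densities of $O$.

We use two classes of laws. The class $\mathcal Q$ expresses what the analyst is willing to assume for validity. The class $\mathcal Q_0$ describes where yield is assessed. They may coincide.

**Assumptions**

- **(A1)** Calibration and cohort patients are i.i.d. The calibration data are $(Z_i,O_i)_{i=1}^n$. The score is fixed in advance and has an unknown continuous distribution.
- **(A2)** The classes $\mathcal Q_0\subseteq\mathcal Q$ are convex, and their laws of $O$ are dominated by one $\sigma$-finite measure. The class $\mathcal Q_0$ contains a law with $p=0$ and a law with $p=5\alpha$.
- **(A3)** The parameters satisfy $0<\kappa\le\alpha\le1/5$ and $0<\delta\le1/4$, where $\kappa$ is the regularity constant below.

Write $\ell=\log(1/\delta)$. The letter $K$ denotes constants that depend only on $(\alpha,\kappa)$ and may change between lines.

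The *rank* $U$ of a patient is the fraction of the population with a higher score, so it is uniform on $[0,1]$. A score threshold selects $\{U\le u\}$ for some $u$, which is its yield. Let $Q_u$ be the law of $(T,O)$ given $U=u$, and put

$$
\eta(u)=p(Q_u),\qquad r(u)=\frac1u\int_0^u\eta(v)\,dv,\qquad r(0)=0.
$$

Thus $r$ is the selected-set risk, and $u=0$ means abstention.

Let $\mathcal P$ contain all populations with $Q_u\in\mathcal Q$ for every $u$. No monotonicity or continuity in $u$ is imposed. A population is *regular* if $\eta$ is $(1/\kappa)$-Lipschitz and some $u^*\in[\kappa,1-\kappa]$ satisfies

$$
\frac{r(u)-\alpha}{u-u^*}\ge\kappa\qquad\text{for all }u\in(0,1]\setminus\{u^*\}. \tag{1}
$$

Then $u^*$ is the oracle yield, the largest $u$ with $r(u)\le\alpha$. Let $\mathcal P_0$ contain the regular populations with $Q_u\in\mathcal Q_0$ for every $u$.

### 2.2 Problem Statement

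An *inductive rule* chooses a score threshold from the calibration data and independent random numbers. Let $\hat u$ be its yield. On a cohort of size $m$, its FDR is $\mathbb E[r(\hat u)\{1-(1-\hat u)^m\}]$. Controlling the FDR for all $m$ is therefore equivalent to the first of the following guarantees, each of which is required for every population in $\mathcal P$:

$$
\begin{aligned}
\text{(FDR)}\quad&\mathbb E\,r(\hat u)\le\alpha,\\
\text{(HP)}\quad&\mathbb P[r(\hat u)>\alpha]\le\delta,\\
\text{(Tail)}\quad&\min_{a\in\mathbb R}\big\{a+\delta^{-1}\mathbb E(r(\hat u)-a)_+\big\}\le\alpha.
\end{aligned}
$$

The third bounds the average risk over the worst fraction $\delta$ of calibration runs (Rockafellar and Uryasev, 2000). It implies the other two.

Taking infima over the rules that satisfy each guarantee, define

$$
\mathcal L_{\rm FDR}(n)=\inf_{\rm (FDR)}\sup_{\mathcal P_0}\mathbb E(u^*-\hat u),\qquad
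\mathcal L_{\rm HP}(n)=\inf_{\rm (HP)}\sup_{\mathcal P_0}\mathbb E(u^*-\hat u)_+ .
$$

The positive part prevents an HP rule from earning credit by selecting everyone on its failure event. For a comparison under identical loss criteria, let $\mathcal L_{\rm Tail}(n)$ be defined like $\mathcal L_{\rm FDR}(n)$, without the positive part, but under (Tail). We will see that it has the same order as $\mathcal L_{\rm HP}(n)$.

### 2.3 The Modulus and Its Pseudo-Outcomes

For $x,s\ge0$, define

$$
\begin{aligned}
\omega(x)&=\sup\{p(Q')-p(Q):\ Q\in\mathcal Q_0,\ Q'\in\mathcal Q,\ h^2(Q,Q')\le x\},\\
b(s)&=\sup_{x\ge0}\{\omega(x)-sx\}=\sup_{Q\in\mathcal Q_0,\,Q'\in\mathcal Q}\{p(Q')-p(Q)-s\,h^2(Q,Q')\}.
\end{aligned}
$$

Both take values in $[0,1]$. Since $h^2$ is jointly convex, $\omega$ is concave. The following result supplies a replacement for inverse probability weighting in any such model.

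**Proposition 1.** *Under (A2), for every $s\ge1$ there are a constant $a$ and a function $g$ of the record, with $|g|\le2s$, such that $\psi_s=a+g$ satisfies*

$$
\begin{aligned}
Q\psi_s-\frac{Qg^2}{4s}&\ge p(Q)&&\text{for }Q\in\mathcal Q,\\
Q\psi_s+\frac{Qg^2}{4s}&\le p(Q)+b(s)&&\text{for }Q\in\mathcal Q_0.
\end{aligned} \tag{2}
$$

*Moreover, $|\psi_s-\alpha|\le6s$, and $Q(\psi_s-\alpha)^2\le2s\,b(s)+4$ for $Q\in\mathcal Q_0$.*

All proofs are in Appendix A1.

Our two rules share a preliminary step. Put $\nu=n/4$ and take three disjoint calibration subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ with independent Poisson$(\nu)$ sizes. Abstain if these sizes sum to more than $n$. Given a pseudo-outcome $\psi$, set

$$
\xi_i=\frac{\psi(O_i)-\alpha}{\nu},\qquad \widehat W_1(u)=\sum_{i\in\mathcal D_1}\xi_i\,\mathbb I[U_i\le u].
$$

This estimates the excess event mass $W(u)=\int_0^u(\eta-\alpha)$. Let $\underline u$ be the $\lceil\kappa\nu/2\rceil$-th smallest rank in $\mathcal D_1$, or $1$ if there is none. The rules only compare ranks, so they can be run on the scores without knowing the score distribution.

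## 3 Calibration via High-Probability Risk Control

**Theorem 1.** *Under (A1)–(A3), both $\mathcal L_{\rm HP}(n)$ and $\mathcal L_{\rm Tail}(n)$ lie between*

$$
\frac1{72}\,\omega(\ell/n)\qquad\text{and}\qquad K\,\omega(\ell/n).
$$

One rule attains both upper bounds when $\omega(\ell/n)$ is small. Let $s$ be the larger of $1$ and a supergradient of $\omega$ at $\ell/n$, and use $\psi=\psi_s$. With $d=4s/\nu$ and $y_0=1+\log\{8/(\kappa\delta)\}$, set

$$
\hat u=\sup\{u\in[\underline u,1]:\ \widehat W_1(u)\le-1/s-dy_0\},\qquad\sup\emptyset=0. \tag{3}
$$

This is a uniform confidence band. The HP loss balances the bias of the pseudo-outcome against its *standard error*.

## 4 Calibration via FDR Control

### 4.1 A Rule That Pays for Variance

Under an expectation guarantee, liberal and conservative errors can cancel. Only the curvature of $r$ prevents complete cancellation, which suggests balancing bias against *squared* standard error.

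There are two obstacles. Validity must hold for arbitrary risk curves, so the data-dependent threshold cannot be linearized. Also, the usual conformal correction of order $\sup|\psi|/n$ (Angelopoulos et al., 2024) would be of constant order for the pseudo-outcomes we need. Algorithm 1 handles both by walking from a pilot threshold to a randomly perturbed level. It then pays for the remaining second-order terms through a small chance of abstention.

**Algorithm 1.** *Input:* a pseudo-outcome $\psi$ and a scale $\sigma>0$. Put $\Gamma=4/(\alpha\kappa)$.

1. Let $u_0$ be the first $u\in[\underline u,1]$ with $\widehat W_1(u)>0$, or $1$ if there is none.
2. Define
$$
\widehat W(u)=\sum_{i\in\mathcal D_2}\xi_i\,\mathbb I[U_i\le u_0]+\sum_{i\in\mathcal D_3}\xi_i\big(\mathbb I[u_0<U_i\le u]-\mathbb I[u\le U_i<u_0]\big).
$$
3. Draw $\zeta$ uniformly from $[-\sigma,\sigma]$. If $\widehat W(u_0)\le\zeta$, move right from $u_0$ until $\widehat W>\zeta$ or $1$ is reached. Otherwise, move left until $\widehat W\le\zeta$ or $\underline u$ is reached. Call the stopping point $\tau$. Let $J$ count the patients of $\mathcal D_3$ encountered, including any at $\tau$.
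4. Put $\hat v=\sum_{i\in\mathcal D_2\cup\mathcal D_3}\xi_i^2$, $\Lambda=2(J+1)/\nu+\nu^{-1/2}$, and
$$
\Pi=\Gamma\big(\widehat W(\tau)-\zeta\big)_++\Gamma^2\big(\hat v+\sigma^2+\Lambda^2+1/\nu\big).
$$
5. Return $\hat u=\tau$ with probability $(1-\Pi)_+$, and $\hat u=0$ otherwise.

**Theorem 2.** *Assume (A1), (A3), and $|\psi-\alpha|\le\alpha\kappa n/32$.*

*(a) For every population, Algorithm 1 satisfies*

$$
\mathbb E\,r(\hat u)\le\alpha\,e^{\Gamma\beta_-},\qquad\text{where }\beta_-=\sup_{0\le u\le1}\int_0^u\{\eta(v)-Q_v\psi\}\,dv .
$$

*In particular, $\mathbb E\,r(\hat u)\le\alpha$ if $Q_u\psi\ge\eta(u)$ for all $u$.*

*(b) Suppose the population is regular, and that $|Q_u\psi-\eta(u)|\le\beta$ and $\max\{1,Q_u(\psi-\alpha)^2\}\le\nu\sigma^2$ for all $u$. Then*

$$
\mathbb E(u^*-\hat u)\le K(\beta+\sigma^2),\qquad \mathbb E(\hat u-u^*)^2\le K(\beta^2+\sigma^2).
$$

### 4.2 The Minimax FDR Loss

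Applying Algorithm 1 to $\psi_s$, with $s$ proportional to $n$, is optimal.

**Theorem 3.** *Under (A1)–(A3),*

$$
\frac1{16}\,b(3n)\le\mathcal L_{\rm FDR}(n)\le K\,b(n/K).
$$

*Furthermore, consider any rule that chooses a subset $\hat{\mathcal S}$ of a cohort of size $m$ from the calibration data, the cohort scores, and independent random numbers. If its FDR is at most $\alpha$ throughout $\mathcal P$, then*

$$
\sup_{\mathcal P_0}\mathbb E\Big(u^*-\frac{|\hat{\mathcal S}|}m\Big)\ge\frac1{16}\,b(3n)-\frac{162}m .
$$

For large cohorts, therefore, transductive rules that see the cohort through its scores obey the same lower bound as inductive ones.

### 4.3 Relation to High-Probability Risk Control

Let $n_{\rm FDR}(\varepsilon)$ and $n_{\rm HP}(\varepsilon)$ be the smallest sample sizes at which the respective minimax losses are at most $\varepsilon$. Define

$$
N(\varepsilon)=\sup\{1/h^2(Q,Q'):\ Q\in\mathcal Q_0,\ Q'\in\mathcal Q,\ p(Q')-p(Q)\ge\varepsilon\},
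$$

with $\sup\emptyset=0$. This is roughly the number of patients needed to detect an increase of $\varepsilon$ in risk. All three quantities may be infinite.

**Theorem 4.** *Assume (A1)–(A3). For all $\varepsilon$ below a constant depending only on $(\alpha,\kappa)$,*

$$
\begin{aligned}
\ell\,N(K\varepsilon)&\le n_{\rm HP}(\varepsilon)\le K\ell\,N(\varepsilon/K),\\
\varepsilon\,N(K\varepsilon)&\le n_{\rm FDR}(\varepsilon)\le K\varepsilon\,N(\varepsilon/K).
\end{aligned}
$$

*Hence, with constants that do not depend on $\mathcal Q_0$ or $\mathcal Q$,*

$$
\frac{\varepsilon}{K\log(1/\delta)}\,n_{\rm HP}(K\varepsilon)\ \le\ n_{\rm FDR}(\varepsilon)\ \le\ \frac{K\varepsilon}{\log(1/\delta)}\,n_{\rm HP}(\varepsilon/K).
$$

*If $\delta$ is fixed and $\mathcal L_{\rm HP}(n)\asymp n^{-a}$ for some $a>0$, then $a\le1/2$ and $\mathcal L_{\rm FDR}(n)\asymp n^{-a/(1-a)}$.*

If the risk is not identified, in the sense that $\omega(0)>0$, neither loss tends to zero. FDR calibration reduces the cost of sampling noise, but not the cost of an identification gap.

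The saving concerns the mean yield, and the next result describes the spread around that mean. Define $N_0$ like $N$, but with both laws in $\mathcal Q_0$.

**Proposition 2.** *Assume (A1)–(A3), and let $\varepsilon$ be as in Theorem 4.*

*(a) If $n<N_0(32\varepsilon)$, every inductive rule satisfying (FDR) with loss at most $\varepsilon$ on $\mathcal P_0$ has $\sup_{\mathcal P_0}\operatorname{Var}(\hat u)\ge\varepsilon^2N_0(32\varepsilon)/n$.*

*(b) If $K\varepsilon N(\varepsilon)\le n\le N(\varepsilon)$, some rule satisfying (FDR) has loss at most $K\varepsilon$ and variance at most $K\varepsilon^2N(\varepsilon)/n$ on $\mathcal P_0$.*

Suppose that $N_0(\varepsilon)\asymp N(\varepsilon)\asymp\varepsilon^{-1/a}$. Then any rate-optimal FDR rule has worst-case standard deviation at least of order $n^{-a/(2-2a)}$. When $a=1/2$, this is the usual $n^{-1/2}$. When $a<1/2$, it is of larger order than the entire HP loss.

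## 5 Application to Censoring Mechanisms

### 5.1 Unknown Censoring

Assumptions about an unknown censoring mechanism are often not convex. Conditional independence is one example, and "at least one of two fitted models is correct" is another. This does not matter if the assumption is imposed separately at each value of a rich covariate.

**Proposition 3.** *Let $\mathcal R_0\subseteq\mathcal R$ be any classes whose convex hulls $\mathcal Q_0,\mathcal Q$ satisfy (A2). Give each patient a further covariate $X'\in[0,1]$, which is included in the calibration data. Redefine $\mathcal P$ by requiring only that the law of $(T,O)$ given $(Z,X')$ belongs to $\mathcal R$. Redefine $\mathcal P_0$ in the same way using $\mathcal R_0$, keeping regularity. Then Theorems 1, 3 and 4 remain true.*

### 5.2 Explicit Rates

Take $t_0=1$. In (ii)–(iv), the censoring mechanism is known.

**(i) Positivity.** Some bounded $\psi$ satisfies $Q\psi=p(Q)$ on $\mathcal Q$. Inverse probability weighting provides one under known right-censoring with positivity. Under the assumptions of Sesia and Svetnik (2025, Proposition 1), their augmented pseudo-outcome provides one when either fitted model is correct.

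**(ii) Weak positivity.** The record is $(V,T\wedge C,\mathbb I[T<C])$, where $V\in(0,1)$ and $\mathbb P[C>t\mid V,T]=V^t$. Thus $V$ is the chance of complete follow-up. In $\mathcal Q$, the pair $(V,T)$ has an arbitrary density. The class $\mathcal Q_0$ also requires $Q(V\le v)\le v^\rho$ for all $v$, where $\rho\in(0,1)$.

**(iii) End of follow-up.** Right-censoring is independent of $T$, with $\mathbb P[C>t]=(1-t)^\rho$ on $[0,1]$ and $\rho\ge1$. Uniform accrual corresponds to $\rho=1$. In $\mathcal Q=\mathcal Q_0$, the density of $T$ is at most $2$.

**(iv) Current status.** The record is $(C,\mathbb I[T\le C])$, where $C$ is uniform on $[0,2]$ and independent of $T$. In $\mathcal Q$, the law of $T$ is arbitrary. In $\mathcal Q_0$, it has density at most $2$.

**Proposition 4.** *As $x\downarrow0$, the modulus $\omega(x)$ has order $x^{1/2}$ in (i), $x^{\rho/(1+\rho)}$ in (ii), and $x^{1/3}$ in (iv). In (iii), it has order $\{x\log(1/x)\}^{1/2}$ if $\rho=1$ and $x^{1/(1+\rho)}$ if $\rho>1$. Under (A1)–(A3), the minimax losses therefore have the orders in Table 1.*

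## 6 Discussion

The advantage of FDR screening observed by Sesia and Svetnik (2025) has a counterpart for optimal procedures under every censoring model covered here. Under positivity, FDR screening squares the order of the loss while keeping fluctuations of the usual size. Under more severe censoring, it can still improve the rate of the mean loss, but the threshold then varies more between calibration samples. This favors FDR calibration when a procedure is recalibrated and used many times, and HP calibration when one study depends on one threshold.

The results have limits. We have not optimized the constants. Algorithm 1 always abstains when $n\le4\Gamma^2$, so it establishes attainability and is not a proposal for small studies. The rules are randomized and are tuned to the two classes. The yield bounds require a regular crossing and do not describe very rare selections. Finally, our models do not include structure shared across covariate values, such as a common unknown Cox model for censoring. We do not claim that the law extends to such models.

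## A1 Mathematical Proofs and Auxiliary Theoretical Results

### A1.1 Auxiliary Facts

**Divergences.** Expanding $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$ and applying Cauchy–Schwarz gives, for any two laws and bounded $f$,

$$
|Q'f-Qf|\le2h\,(Qf^2)^{1/2}+h^2\sup|f|. \tag{4}
$$

With $\bar Q=(Q+Q')/2$, the inequalities $q+q'\le(\sqrt q+\sqrt{q'})^2\le2(q+q')$ give

$$
h^2\le\int\frac{(q-q')^2}{q+q'}=2\chi^2(Q\|\bar Q)=2\chi^2(Q'\|\bar Q)\le2h^2. \tag{5}
$$

Mix the two laws in (A2), giving the second one weight $1/2$ or $1/2+y$, where $0\le y\le1/2$. The two risks differ by $5\alpha y$, and $h^2\le4y^2$ by data processing. Hence, for $s\ge1$ and $\varepsilon\le2\alpha$,

$$
\omega(x)\ge2\alpha\sqrt{x\wedge1},\qquad b(s)\ge\alpha^2/s,\qquad N(\varepsilon)\ge4\alpha^2/\varepsilon^2. \tag{6}
$$

**Subsamples.** We analyze the rules as if the supply of patients were unlimited. The three subsamples are then independent Poisson processes with intensity $\nu\,du\,Q_u(do)$. The actual rules differ only by abstaining on an event of probability at most $12/n$, by Chebyshev's inequality. This cannot increase $r(\hat u)$, and it adds at most $12/n$ to each loss.

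The Chebyshev and Chernoff inequalities for Poisson counts give

$$
\mathbb P[\underline u<\kappa/4]\le\min\Big\{\frac4{\kappa\nu},\,e^{-\kappa\nu/12}\Big\},\qquad
\mathbb P[\underline u>3\kappa/4]\le\frac{12}{\kappa\nu}. \tag{7}
$$

For a regular population, (1) implies

$$
\frac{W(u)}{u-u^*}\ge\frac{\kappa^2}4\qquad\text{for }u\in[\kappa/4,1]\setminus\{u^*\}. \tag{8}
$$

All lower bounds use the following pair of populations.

**Lemma A1.** *Let $Q\in\mathcal Q_0$, $Q'\in\mathcal Q$, and $\Delta=p(Q')-p(Q)\ge0$. There are $P_0\in\mathcal P_0$ and $P_1\in\mathcal P$, with the same score distribution and $u^*(P_0)=3/4$, such that:*

*(a) The squared Hellinger, Kullback–Leibler and $\chi^2$ divergences between their laws of $(Z,O)$ are at most $\alpha/4$ times the corresponding divergences between $Q$ and $Q'$.*

*(b) For $i=0,1$, we have $\eta_i(u)=\alpha(1/4+4u^2+i\Delta/4)$. For all $u\in[0,1]$, with $y=u-3/4$,*

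$$
r_i(u)\ge\alpha\big(1+i\Delta/4+2y+4y^2/9\big). \tag{9}
$$

*Proof.* Put $w=\alpha/4$ and $Z=1-U$. The number $\{\eta_0(u)-wp(Q)\}/(1-w)$ lies in $[0,5\alpha]$. It is therefore the risk of a mixture $M_u$ of the two laws in (A2). Let the conditional laws be $wQ+(1-w)M_u$ under $P_0$ and $wQ'+(1-w)M_u$ under $P_1$. Joint convexity gives (a).

For $u>0$, we have $r_i(u)=\alpha(1+i\Delta/4+2y+4y^2/3)$. At $u=0$, the right side of (9) is $\alpha(i\Delta-1)/4\le0$. This proves (9). Finally, $\eta_0$ is $8\alpha$-Lipschitz and $\{r_0(u)-\alpha\}/y=\alpha(1+4u/3)\ge\kappa$, so $P_0$ is regular. ∎

### A1.2 Proof of Proposition 1

Let $\mathcal B$ be the ball $\{|g|\le2s\}$ in $L^\infty$ of the dominating measure. It is convex and weak-\* compact. For $(Q,Q')\in\mathcal Q_0\times\mathcal Q$, define

$$
F(g;Q,Q')=\Big[p(Q')-Q'g+\frac{Q'g^2}{4s}\Big]+\Big[Qg+\frac{Qg^2}{4s}-p(Q)\Big].
$$

This is affine in $(Q,Q')$. It is convex and weak-\* lower semicontinuous in $g$, because $Qg^2=\sup_fQ(2fg-f^2)$ over bounded $f$.

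The minimax theorem of Fan (1953) allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. For fixed $(Q,Q')$, take $g=2s(q'-q)/(q+q')\in\mathcal B$, with $0/0=0$. By (5), this gives $F\le p(Q')-p(Q)-sh^2\le b(s)$. Hence a single $g\in\mathcal B$ has $F\le b(s)$ for all pairs.

Let $a$ be the supremum of the first bracket over $Q'\in\mathcal Q$. Both inequalities in (2) follow. For $Q\in\mathcal Q_0$, they imply $Qg^2\le2s\,b(s)$ and $0\le Q\psi_s\le2$. Since $|\psi_s-Q\psi_s|\le4s$ and $\operatorname{Var}_Q\psi_s\le Qg^2$, the remaining claims follow. ∎

### A1.3 Proof of Theorem 1

*Step 1: reduction.* Put $x=\ell/n$. Selecting nobody satisfies (Tail) and loses at most $1$. For the upper bound, we may thus assume that $\omega(x)$ is below a small constant. By (6), so is $x$.

A supergradient $s_0$ of $\omega$ at $x$ satisfies $b(s_0)+s_0x=\omega(x)$. For $s=\max\{s_0,1\}$, using (6) again,

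$$
b(s)+1/s+sx\le K\omega(x). \tag{10}
$$

In particular, we may assume $d\le\alpha$. Since $d\ge4/\nu$ and $n/\ell$ is large, we may also assume $e^{-\kappa\nu/12}\le\delta d/2$.

*Step 2: concentration.* Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=\mp g/(4s)$. Then (2) gives

$$
Qe^{-\psi_s/(4s)}\le e^{-p(Q)/(4s)}\ \text{ on }\mathcal Q,\qquad
Qe^{\psi_s/(4s)}\le e^{\{p(Q)+b(s)\}/(4s)}\ \text{ on }\mathcal Q_0 .
$$

For either sign, the process

$$
\exp\Big\{\pm\widehat W_1(u)/d-\nu\int_0^u\big(Q_ve^{\pm(\psi_s-\alpha)/(4s)}-1\big)dv\Big\}
$$

is a mean-one martingale in $u$. Bound its integrand using the preceding display and $e^y-1\le y+y^2$. Ville's inequality then shows that

$$
Y_-=\sup_u\frac{W(u)-\widehat W_1(u)-1/s}{d},\qquad
Y_+=\sup_u\frac{\widehat W_1(u)-W(u)-b(s)-1/s}{d}
$$

satisfy $\mathbb P[Y_->y]\le e^{-y}$ on $\mathcal P$ and $\mathbb P[Y_+>y]\le e^{-y}$ on $\mathcal P_0$.

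*Step 3: validity.* If $\hat u>0$, then (3) and continuity of $W$ give $W(\hat u)\le d(Y_--y_0)$. Therefore, on $\{\underline u\ge\kappa/4\}$,

$$
(r(\hat u)-\alpha+d)_+\le(4d/\kappa)(Y_--y_0+1)_+ .
$$

This also holds when $\hat u=0$, since $d\le\alpha$. By (7),

$$
\mathbb E(r(\hat u)-\alpha+d)_+\le(4d/\kappa)e^{1-y_0}+e^{-\kappa\nu/12}\le\delta d .
$$

Taking $a=\alpha-d$ proves (Tail), and hence (HP).

*Step 4: yield.* Put $D=(4/\kappa^2)\{b(s)+2/s+d(\max\{Y_+,0\}+y_0)\}$. If $D\le\kappa/4$ and $\underline u\le3\kappa/4$, then (8) shows that $u^*-D$ belongs to the set in (3). Thus

$$
(u^*-\hat u)_+\le4D/\kappa+\mathbb I[\underline u>3\kappa/4].
$$

By (6), (7) and (10), the expectation is at most $K\omega(x)$.

*Step 5: lower bound.* Take $Q\in\mathcal Q_0$ and $Q'\in\mathcal Q$ with $h^2\le\ell/n$ and risk gap $\Delta>0$. Apply Lemma A1 to $(Q,\bar Q)$, whose gap is $\Delta/2$. By (5),

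$$
\mathrm{KL}(P_0^n\|P_1^n)\le n\alpha h^2/4\le\ell/20 .
$$

Let $Y=\hat u-3/4$ and $E=\{Y>-\Delta/16\}$. By (9), $r_1(\hat u)>\alpha$ on $E$, so (HP) gives $P_1(E)\le\delta$. Data processing yields $P_0(E)\,\ell\le\ell/20+\log2$. Hence $P_0(E)\le0.55$ and $\mathbb E_0(-Y)_+\ge0.45\Delta/16$.

Now suppose (Tail) holds, and let $a\le\alpha$ attain its minimum under $P_0$. The weight $f=(1+\mathbb I_E)/2$ has mean at least $\delta$, so

$$
\mathbb E_0[f(r_0(\hat u)-a)]\le\mathbb E_0(r_0(\hat u)-a)_+\le\delta(\alpha-a)\le(\alpha-a)\,\mathbb E_0f .
$$

Thus $\mathbb E_0[f(r_0(\hat u)-\alpha)]\le0$, and (9) gives $\mathbb E_0[fY]\le0$. It follows that

$$
\mathbb E_0Y\le\tfrac12\mathbb E_0[Y\mathbb I_{E^c}]\le-\Delta/72 .
$$

Taking the supremum over pairs completes the proof. ∎

### A1.4 Proof of Theorem 2

Write $\overline W(u)=\int_0^u(Q_v\psi-\alpha)\,dv$. Conditional on $(\mathcal D_1,\mathcal D_2,\zeta)$, the direction of the walk is fixed, and $|\tau-u_0|$ is a bounded stopping time for $\mathcal D_3$ revealed in that direction. We use twice the inequality

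$$
\log(1+y)\ge y-y^2\qquad(|y|\le1/2). \tag{11}
$$

**Part (a).** If $\nu\le\Gamma^2$, the rule always abstains. Assume $\nu>\Gamma^2$.

*Step 1: two exceptional events.* The distances from $u_0$ to successive patients of $\mathcal D_3$, multiplied by $\nu$, are partial sums $S_j$ of standard exponential variables. Extend this sequence past the end of the interval. Then $\nu|\tau-u_0|\le S_{J+1}$.

Since $\exp\{(S_j-2j)/2\}$ is a supermartingale, Ville's inequality gives

$$
\mathbb P[|\tau-u_0|>\Lambda]\le e^{-\sqrt\nu/2}\le8/\nu .
$$

Together with (7), the event $G=\{\underline u\ge\kappa/4,\ |\tau-u_0|\le\Lambda\}$ therefore has $\mathbb P(G^c)\le2\alpha\Gamma/\nu$.

*Step 2: a martingale.* Condition on $(\mathcal D_1,\zeta)$, with $\underline u\ge\kappa/4$. Put $\gamma=1/(\alpha u_0)\le\Gamma$. The bound on $\psi$ ensures $\gamma|\xi_i|\le1/2$. Write $\widehat W(\tau)=\sum_i\epsilon_i\xi_i$, with the signs $\epsilon_i\in\{-1,0,1\}$ prescribed by the algorithm, and set

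$$
M=e^{\gamma\overline W(\tau)}\prod_i(1-\gamma\epsilon_i\xi_i).
$$

By the Poisson product formula, the factors from $\mathcal D_2$ have mean $e^{-\gamma\overline W(u_0)}$. By the same formula, the factors from $\mathcal D_3$ multiplied by $e^{\gamma\{\overline W(u)-\overline W(u_0)\}}$ form a mean-one martingale in either direction. Optional stopping gives $\mathbb E[M\mid\mathcal D_1,\zeta]=1$. By (11) and $W\le\overline W+\beta_-$,

$$
\exp\big\{\gamma W(\tau)-\gamma\widehat W(\tau)-\Gamma^2\hat v\big\}\le e^{\Gamma\beta_-}M. \tag{12}
$$

*Step 3: the random denominator.* Put $x=\tau/u_0$ and $y=\gamma\int_0^\tau\eta$. Then $r(\tau)=\alpha y/x$ and $y-x=\gamma W(\tau)$. Since $y\le e^{y-1}$,

$$
r(\tau)\le\alpha\exp\{\gamma W(\tau)+x-1-\log x\}.
$$

On $G\cap\{\Pi<1\}$, we have $|x-1|\le\alpha\Gamma\Lambda\le1/2$. Hence (11) gives $x-1-\log x\le\Gamma^2\Lambda^2$. Using $(1-\Pi)_+\le e^{-\Pi}$ and (12), we obtain on $G$

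$$
(1-\Pi)_+\,r(\tau)\le\alpha\,e^{\Gamma\beta_-}\,e^{-\Gamma^2/\nu}\,e^{\gamma\zeta-\Gamma^2\sigma^2}M .
$$

Now $\mathbb E[e^{\gamma\zeta}\mid\mathcal D_1]\le e^{\gamma^2\sigma^2/2}$, and $r\le1$ on $G^c$. Therefore

$$
\mathbb E\,r(\hat u)\le\alpha e^{\Gamma\beta_-}\big(e^{-\Gamma^2/\nu}+2\Gamma/\nu\big)\le\alpha e^{\Gamma\beta_-}.
$$

The last step uses $e^{-z}\le1-z/2$ on $[0,1]$ and $\Gamma\ge4$.

**Part (b).** We may assume $\beta,\sigma\le1$. Put $\bar\sigma^2=\beta^2+\sigma^2\ge1/\nu$.

*Step 4: localization.* Let

$$
\mathcal E=\sup_u|\widehat W_1(u)-W(u)|+\sup_u|\widehat W(u)-W(u)|,\qquad D=8(\mathcal E+\sigma)/\kappa^2 .
$$

Each compensated Poisson sum has variance at most $\sigma^2$ per unit length, and $|\overline W-W|\le\beta$. Doob's inequality gives $\mathbb ED^2\le K\bar\sigma^2$. By (7) and Markov's inequality, the event

$$
H=\{\kappa/4\le\underline u\le3\kappa/4,\ D\le\kappa/4\}
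$$

has $\mathbb P(H^c)\le K\bar\sigma^2$. This event does not depend on $\zeta$.

Let $\tau_+$ be the first point at or to the right of $u_0$ where $\widehat W>\sigma$, or $1$ if there is none. Let $\tau_-$ be the last point of $[\underline u,u_0]$ where $\widehat W\le-\sigma$, or $\underline u$ if there is none. Both $u_0$ and $\tau$ lie in $[\tau_-,\tau_+]$.

On $H$, inequality (8) shows that $\widehat W_1$ and $\widehat W$ are below $-\sigma$ on $[\underline u,u^*-D]$ and above $\sigma$ on $[u^*+D,1]$. Both intervals are nonempty. Thus $[\tau_-,\tau_+]\subseteq[u^*-D,u^*+D]$, and the walk stops by crossing $\zeta$. In particular,

$$
\mathbb E(\tau-u^*)^2+\mathbb E(\tau-u_0)^2\le K\bar\sigma^2,\qquad\mathbb E(\tau_+-\tau_-)\le K\bar\sigma. \tag{13}
$$

*Step 5: overshoot.* Fix the data in $H$. The values of $\zeta$ for which the walk stops at patient $i$ lie in an interval of length $|\xi_i|$. For these values, $|\widehat W(\tau)-\zeta|\le|\xi_i|$. Average over $\zeta$, and then apply optional stopping at $\tau_+$ and $\tau_-$:

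$$
\mathbb E\big[|\widehat W(\tau)-\zeta|\,\mathbb I_H\big]
\le\frac1{2\sigma}\,\mathbb E\sum_{i\in\mathcal D_3}\xi_i^2\,\mathbb I[\tau_-\le U_i\le\tau_+]
\le\frac\sigma2\,\mathbb E(\tau_+-\tau_-).
$$

On $H^c$, use $|\widehat W(\tau)-\zeta|\le2+\mathcal E$ and Cauchy–Schwarz. Together with (13), this gives

$$
\mathbb E|\widehat W(\tau)-\zeta|\le K\bar\sigma^2. \tag{14}
$$

*Step 6: mean of the threshold.* Optional stopping gives $\mathbb E\widehat W(\tau)=\mathbb E\overline W(\tau)$. Since $\mathbb E\zeta=0$, (14) implies $\mathbb EW(\tau)\ge-\beta-K\bar\sigma^2$.

Regularity gives $W'(u^*)\ge\kappa^2$ and

$$
W(\tau)\le W'(u^*)(\tau-u^*)+\frac{(\tau-u^*)^2}{2\kappa}.
$$

Taking expectations and using (13) yields $\mathbb E(u^*-\tau)\le K(\beta+\sigma^2)$.

*Step 7: abstention.* We have $\mathbb E\hat v\le2\sigma^2$. The stopped martingale $J-\nu|\tau-u_0|$ has second moment at most $\nu$, so (13) gives $\mathbb E\Lambda^2\le K\bar\sigma^2$. With (14), this shows $\mathbb E\Pi\le K\bar\sigma^2$. Hence $\mathbb P[\hat u\ne\tau]\le K\bar\sigma^2$, and both claims follow. ∎

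### A1.5 Proof of Theorem 3

*Upper bound.* Put $s=\alpha\kappa n/192$. If $s<1$, then $b(s)\ge\alpha^2$, and selecting nobody suffices. Otherwise, run Algorithm 1 with $\psi_s$ and $\sigma^2=\{2s\,b(s)+4\}/\nu$. By Proposition 1 and Theorem 2, the rule satisfies (FDR) and loses at most $K\{b(s)+1/n\}$. By (6), this is at most $Kb(s)$.

*Lower bound.* Fix a pair $(Q,Q')$ with gap $\Delta\ge0$ and apply Lemma A1. Put $x=|\hat{\mathcal S}|/m$ and $Y=x-3/4$. Let $F_m$ be the empirical distribution function of the cohort ranks, and let $D=\sup_v|F_m(v)-v|$. The bound $\mathbb P[D>z]\le2e^{-2mz^2}$ (Massart, 1990) gives $\mathbb ED^2\le1/m$.

For any selected subset,

$$
\begin{aligned}
\frac1m\sum_{j\in\hat{\mathcal S}}\eta_0(U_j)
&\ge x\eta_0(x)-\frac1m\sum_{j=1}^m\big(\eta_0(x)-\eta_0(U_j)\big)_+\\
&=x\eta_0(x)-\int_0^xF_m(v)\eta_0'(v)\,dv
=x\{r_0(x)-B(x)\},
\end{aligned}
$$

where $B(x)=x^{-1}\int_0^x8\alpha v\{F_m(v)-v\}\,dv$ and $B(0)=0$. The function $B$ is $12\alpha D$-Lipschitz, and $\mathbb EB(3/4)=0$.

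The rule sees the cohort only through its scores, and $\eta_1-\eta_0$ is constant. Hence its FDR under $P_i$ is at least $\mathbb E_i[r_i(x)-B(x)]$. Combining validity with (9) and $12D|Y|\le Y^2/9+324D^2$ gives

$$
2\,\mathbb E_iY+\tfrac13\,\mathbb E_iY^2\le\frac{324}m-\frac{i\Delta}4,\qquad i=0,1. \tag{15}
$$

Let $L=-\mathbb E_0Y+162/m$. The case $i=0$ gives $\mathbb E_0Y^2\le6L$, so a small loss forces a small second moment. The case $i=1$ gives $\mathbb E_0Y-\mathbb E_1Y\ge\Delta/8-L$.

Let $H_n^2\le n\alpha h^2/4$ be the squared Hellinger distance between the two laws of everything the rule observes. By (4),

$$
\Delta/8-L\le2H_n\sqrt{6L}+H_n^2\le L+7H_n^2 .
$$

Thus $L\ge(\Delta-14\alpha nh^2)/16\ge(\Delta-3nh^2)/16$. Taking the supremum over pairs proves the bound for cohort size $m$. An inductive rule satisfying (FDR) is valid for every $m$, with expected yield $\mathbb E\hat u$. Letting $m\to\infty$ completes the proof. ∎

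### A1.6 Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* Directly from the definitions, $\omega(x)\le\varepsilon$ if $x<1/N(\varepsilon)$, and $\omega(x)\ge\varepsilon$ if $x>1/N(\varepsilon)$. Theorem 1 then gives the bounds on $n_{\rm HP}$.

Next, we claim that

$$
b(s)\ge\varepsilon-s/N(\varepsilon),\qquad\text{and}\qquad b(s)\le\varepsilon\ \text{ whenever }s\ge\varepsilon N(\varepsilon). \tag{16}
$$

The first statement is immediate. For the second, take a pair with gap $\Delta>\varepsilon$ and replace $Q'$ by $Q+(\varepsilon/\Delta)(Q'-Q)$. The new gap is $\varepsilon$, and the new squared distance is at most $\varepsilon h^2/\Delta$. Hence $h^2\ge\Delta/\{\varepsilon N(\varepsilon)\}$ and $\Delta-sh^2\le0$.

Theorem 3 and (16) give the bounds on $n_{\rm FDR}$. For example, $\mathcal L_{\rm FDR}(n)\le\varepsilon$ forces $16\varepsilon\ge32\varepsilon-3n/N(32\varepsilon)$. Rounding to integers is harmless by (6). Eliminating $N$ gives the relation between the two sample sizes.

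Finally, if $\mathcal L_{\rm HP}(n)\asymp n^{-a}$, then Theorem 1 and monotonicity give $\omega(x)\asymp x^a$ near zero. By (6), $a\le1/2$. Maximizing $\omega(x)-sx$ gives $b(s)\asymp s^{-a/(1-a)}$, and Theorem 3 applies. ∎

*Proof of Proposition 2.* (a) Take $Q,Q'\in\mathcal Q_0$ with gap at least $32\varepsilon$ and $nh^2\le1$. Apply Lemma A1 to $(\bar Q,Q')$, and let $Y=\hat u-3/4$. By (9) and validity, $\mathbb E_1Y\le-2\varepsilon$. By assumption, $\mathbb E_0Y\ge-\varepsilon$. By (5),

$$
\chi^2(P_1^n\|P_0^n)\le(1+h^2/20)^n-1\le nh^2 .
$$

Cauchy–Schwarz gives $\varepsilon^2\le nh^2\operatorname{Var}_0(\hat u)$. Now optimize over the pair.

(b) Put $s=\varepsilon N(\varepsilon)$. By (6) and (16), we have $s\ge1$, $s\varepsilon\ge4\alpha^2$, and $b(s)\le\varepsilon$. The lower bound on $n$ ensures $6s\le\alpha\kappa n/32$. Apply Theorem 2 to $\psi_s$, with $\beta=\varepsilon$ and

$$
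\sigma^2=(2s\varepsilon+4)/\nu\le K\varepsilon^2N(\varepsilon)/n .
$$

The two bounds on $n$ give $\sigma^2\le K\varepsilon$ and $\beta^2\le\varepsilon^2N(\varepsilon)/n$, as required. ∎

### A1.7 Proofs for Section 5

*Proof of Proposition 3.* The inequalities (2) are linear in $Q$, so they hold for the mixtures $Q_u$ obtained by averaging over $X'$. The upper bounds use nothing else about these laws.

For the lower bounds, we hide the mixture component in $X'$, a familiar device in distribution-free inference (e.g., Barber, 2020). In Lemma A1, each conditional law has the form $\sum_jw_j(u)R_j$ for a fixed finite list $R_j\in\mathcal R$. Under $P_0$, only members of $\mathcal R_0$ are used.

Divide the ranks into $M$ equal cells and draw independent uniform shifts $\Xi_1,\ldots,\Xi_M$. Let $X'$ be uniform and independent of $U$. A patient with rank $u$ in cell $k$ receives the law $R_j$ when $X'+\Xi_k$, modulo $1$, falls in the $j$-th of consecutive intervals of lengths $w_j(u)$.

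For every value of the shifts, this population belongs to the redefined class and has the same $Q_u$ as before. With probability at least $1-n^2/M$, the calibration ranks occupy different cells. On that event, after averaging over the shifts, the data have the law from Lemma A1, with the $X'_i$ acting as independent noise.

The lower-bound proofs use validity and the loss only through $P_1(E)\le\delta$, $\mathbb E_0[fY]\le0$, (15), and bounds on $\mathbb E_0(-Y)$ or $\mathbb E_0(-Y)_+$. Each holds for every value of the shifts and is the expectation of a bounded variable. Each therefore survives averaging and the limit $M\to\infty$. ∎

*Proof of Proposition 4.* Constants here may depend on the example. Suppose $Q\psi\ge p(Q)$ on $\mathcal Q$, while $Q\psi\le p(Q)+\beta$ and $Q\psi^2\le A$ on $\mathcal Q_0$. By (4),

$$
\omega(x)\le\beta+2\sqrt{Ax}+x\sup|\psi|. \tag{17}
$$

For lower bounds, we use $h^2\le\chi^2$ and $h^2\le2\,\mathbb P[O\ne O']$ under any coupling. Throughout, $v>0$ is small.

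(i) Combine (17) with (6).

(ii) Take

$$
\psi=\mathbb I[V\le v]+\mathbb I[V>v,\ T<C,\ T\le1]\,V^{-T}.
$$

Here $\beta=v^\rho$, $A=O(v^{\rho-1})$, and $\sup\psi\le1/v$. Setting $x=v^{1+\rho}$ in (17) gives $\omega(x)=O(v^\rho)$.

Conversely, let $V$ have distribution function $v^\rho$, and let $T$ be uniform on $[1,2]$. For patients with $V\le v$, change $T$ to be uniform on $[1-z,1]$. The risk rises by $v^\rho$. The record changes only if $V\le v$ and $C>1-z$, which has probability at most $v^{1+\rho}$ for small $z$.

(iii) Take

$$
\psi=2v+\mathbb I[T<C,\ T\le1-v]\,(1-T)^{-\rho}.
$$

Here $\beta=2v$ and $\sup\psi=O(v^{-\rho})$. If $\rho>1$, then $A=O(v^{1-\rho})$, and we set $x=v^{1+\rho}$. If $\rho=1$, then $A=O(\log(1/v))$, and we set $x=v^2$. In each case, (17) gives the upper bound.

For the lower bound, start with $T$ uniform on $[0,2]$. If $\rho>1$, shift the mass of $[1,1+v]$ onto $[1-v,1]$. The gap is $v/2$, and $h^2\le v^{1+\rho}$.

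If $\rho=1$, add $v/\{2(1-t)\}$ to the density on $[0,1-v]$, and remove the same total mass uniformly from $[1,2]$. The gap is $(v/2)\log(1/v)$. Adding the contributions of uncensored and censored records gives

$$
\chi^2\le\frac{v^2}2\log\frac1v+\frac{v^2}2\int_0^1\log^2z\,dz=O\big(v^2\log(1/v)\big).
$$

(iv) Take $\psi=(2/v)\,\mathbb I[1\le C\le1+v,\ T\le C]$. Its mean is the average of $Q(T\le t)$ over $t\in[1,1+v]$, which is at least $p(Q)$. Here $\beta=v$, and both $A$ and $\sup\psi$ are at most $2/v$. Setting $x=v^3$ gives $\omega(x)=O(v)$.

For the lower bound, use the pair from (iii) with $\rho>1$. The two distribution functions differ by at most $v/2$, and only on an interval of length $2v$ where they are bounded away from $0$ and $1$. Hence $h^2=O(v^3)$, while the gap is $v/2$.

The entries of Table 1 now follow from Theorems 1, 3 and 4. In the logarithmic case, the supremum defining $b(n)$ has order $\log n/n$, attained in order at a small multiple of $x=\log n/n^2$. ∎
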